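# Lower Bounds for Choosing a Basis in the Inverse Gomory Corner Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Nosrat, and Schaefer bound the optimal value of an inverse integer program (IP) by solving one inverse Gomory corner relaxation (GCR) for each feasible basis. We study whether this enumeration can be avoided. Under the $L_1$ norm, it is NP-hard to decide whether their bound closes all or none of the gap left by the inverse linear program (LP), even for a totally unimodular matrix with one column doubled. Under the Strong Exponential Time Hypothesis, the exponent of the number of feasible bases in the running time cannot be reduced below one, even when every feasible basis has determinant $\pm2$. For unrestricted determinants, deciding whether the bound meets a threshold is $\Sigma_2^p$-complete under the $L_1$ and $L_\infty$ norms, whereas the inverse IP itself is coNP-complete. In contrast, if every feasible basis satisfies Gomory's asymptotic condition, then for each given solution, two bases suffice for all target objectives.

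## 1 Introduction

An *inverse integer program* asks for the smallest change to a target objective that makes a given feasible solution of an IP optimal. Schaefer [14] described the admissible objectives through superadditive duality. Ahuja and Orlin [1] showed that, under the $L_1$ and $L_\infty$ norms, the inverse problem can be solved in polynomial time given an oracle for the forward problem. Bulut and Ralphs [5] proved that verifying an upper bound on its optimal value is coNP-complete.

The GCR drops the sign constraints on the variables of a basis [9]. Lyu et al. [13] proposed solving the inverse GCR for every feasible basis and keeping the smallest value. We call this value the *corner bound*. They proved that it lies between the optimal values of the inverse IP and the inverse LP, and that it is exact under Gomory's asymptotic condition. For each basis, they also gave an LP whose size is linear in the absolute value of the basis determinant. When determinants are small, the cost of their method is therefore governed by the number of feasible bases.

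The choice of basis has mostly been studied for the forward problem. Bell and Fisher [4] gave criteria for moving to a basis with a stronger relaxation. Hoşten and Thomas [11] characterized families of IPs that are solved by their GCRs. Fischetti and Monaci [8] measured the strength of the GCR computationally, and Cornuéjols et al. [7] showed that for stable set problems it can depend greatly on the basis. Chandrasekaran et al. [6] proved NP-completeness for several questions about basic solutions, including degeneracy testing. Our first reduction is in that tradition. Recently, Grüne et al. [10] proved $\Sigma_2^p$-completeness for *partial* inverse problems, in which only part of the solution is given. Here the whole solution is given, and the additional quantifier comes from the basis.

To our knowledge, the cost of choosing the basis in the inverse GCR has not been bounded from below. Our results are the following.

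- In §3.1, we show that under the $L_1$ norm it is NP-hard to decide whether the corner bound equals the inverse IP value or the inverse LP value. The matrix is totally unimodular except for one doubled column. For such matrices, the inverse IP [1, 2] and each individual inverse GCR [13] are polynomially solvable.
- In §3.2, we show that enumeration has the optimal exponent under the Strong Exponential Time Hypothesis (SETH). This holds when every feasible basis has determinant $\pm2$, even if a polynomial approximation factor is allowed.
- In §4, we show that the threshold problem for the corner bound is $\Sigma_2^p$-complete under the $L_1$ and $L_\infty$ norms. This holds for bounded, nondegenerate LP relaxations with unrestricted determinants.
- In §5, we show that if every feasible basis satisfies Gomory's condition, the exactness theorem of [13] needs only two bases. One basis is not always enough.

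## 2 Defining the Corner Bound

Let $A\in\mathbb Z^{m\times n}$ have full row rank, let $b\in\mathbb Z^m$, and put $P:=\{x \mid Ax=b,\ x\ge \mathbf 0\}$. The problems $\mathcal{LP}$ and $\mathcal{IP}$ minimize a linear objective over $P$ and $P\cap\mathbb Z^n$, respectively.

For a basis $B$, let $N$ be its complement and let $\Delta_B:=|\det A_B|$. The variables $x_N$ freely parametrize the real solutions of $Ax=b$. The coefficients of $d^\top x$ in this parametrization are the reduced costs $\bar d_j$. Let $\mathcal B$ be the set of feasible bases. The GCR $\mathcal G^B$ has feasible set

$$F^B:=\{x\in\mathbb Z^n \mid Ax=b,\ x_N\ge\mathbf 0\}.$$

Fix $x^\circ\in P\cap\mathbb Z^n$, a rational target $c$, and an unweighted $L_p$ norm. For any of these problems $\mathcal P$, the *inverse-feasible region* $\mathit{IFR}(\mathcal P,x^\circ)$ is the closed cone of objectives $d$ for which $x^\circ$ is optimal. The distance from $c$ to this cone is $z(\mathit{Inv}(\mathcal P,x^\circ))$. We abbreviate this distance by $z_{\rm IP}$ and $z_{\rm LP}$ for $\mathcal{IP}$ and $\mathcal{LP}$. The corner bound is

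$$\beta:=\min_{B\in\mathcal B} z(\mathit{Inv}(\mathcal G^B,x^\circ)).$$

An algorithm approximates $\beta$ within a factor $\alpha$ if it returns a number in $[\beta,\alpha\beta]$.

**Lemma 1 [13, Corollary 1].** *We have*

$$\mathit{IFR}(\mathcal{LP},x^\circ)\subseteq\bigcup_{B\in\mathcal B}\mathit{IFR}(\mathcal G^B,x^\circ)\subseteq \mathit{IFR}(\mathcal{IP},x^\circ), \tag{1}$$

*and hence $z_{\rm IP}\le\beta\le z_{\rm LP}$.*

**Lemma 2 [9].** *Every vertex $x$ of $\operatorname{conv}F^B$ satisfies $\prod_{j\in N}(1+x_j)\le\Delta_B$.*

**Remark 1.** Suppose every integer $x_N$ extends to an integer solution of $Ax=b$, as happens when $\Delta_B=1$. Then $\operatorname{conv}F^B\supseteq P$, so $\mathit{IFR}(\mathcal G^B,x^\circ)\subseteq\mathit{IFR}(\mathcal{LP},x^\circ)$. Thus two is the smallest determinant at which the corner bound can improve on $z_{\rm LP}$.

## 3 Lower Bounds at Determinant Two

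### 3.1 Deciding Whether the Corner Bound Closes All or None of the Gap is NP-Hard

We reduce from three-dimensional matching, which is NP-complete [12]. An instance consists of disjoint sets $U_1,U_2,U_3$ of equal size and triples $\tau_1,\dots,\tau_r\in U_1\times U_2\times U_3$. A *perfect matching* is a set of triples that covers every element exactly once.

We may assume that there is a *fractional* perfect matching, that is, weights $\lambda_j\ge0$ on the triples that sum to one at every element. This can be tested by linear programming. If the test fails, we replace the instance by the triples $000,011,101,110$. These have the fractional perfect matching $\lambda_j=1/2$ and no perfect matching.

Let $\deg(z)$ be the number of triples containing $z$. We build a digraph $(V,E)$ with three kinds of nodes. The *demand* of a node is its required inflow minus outflow.

- **Tokens** have demand $-1$. Each element of $U_1\cup U_2$ has one red token. Each $z\in U_3$ has $2(\deg(z)-1)$ blue tokens. There are $2r$ tokens in total.
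- **Hubs** have demand $0$. Each triple has a red hub and a blue hub. A token has an arc to the hub of its own color in every triple that contains its element.
- **Spine nodes** $s_0,\dots,s_r$ have demands $1,2,\dots,2,1$. Both hubs of $\tau_j$ have arcs to $s_{j-1}$ and to $s_j$.

A *flow* is a vector in $\mathbb R^E$ that meets these demands. Paths and trees ignore arc directions. The graph is connected, and every spanning tree supports a unique flow, which is integral but may have negative entries.

**Lemma 3.** *The digraph has the following properties.*

1. *Some nonnegative flow is positive on every arc of an $s_0$–$s_r$ path.*
2. *A perfect matching exists if and only if some spanning tree has a nonnegative flow that is positive on every arc of its $s_0$–$s_r$ path.*

*Proof.* Send $\lambda_j$ along every arc incident with the red hub of $\tau_j$. Send $1-\lambda_j$ along both arcs leaving its blue hub. If $z$ is the element of $U_3$ in $\tau_j$, send $(1-\lambda_j)/(\deg(z)-1)$ from each token of $z$ to that blue hub. When $\deg(z)=1$, there are no such tokens and $\lambda_j=1$. This is a flow. At least one hub of each triple has two positive outgoing arcs, which proves the first property.

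Suppose there is a perfect matching. Send the red tokens to the red hubs of the matched triples. Send the blue tokens of each $z$, in pairs, to the blue hubs of the unmatched triples containing $z$. Exactly one hub of each triple receives two tokens, and it sends one unit along each outgoing arc. The support is an $s_0$–$s_r$ path with the tokens attached as leaves, so it extends to the required spanning tree.

Conversely, suppose such a tree exists. Its flow is integral, so each token is incident with exactly one positive arc and cannot lie on the path. The path therefore uses both outgoing arcs of one hub of each triple. Each of these $r$ hubs receives at least two tokens. As there are $2r$ tokens, each receives exactly two, and the other hubs receive none.

Select the triples whose red hub is on the path. They cover $U_1\cup U_2$ exactly once. The tokens of $z\in U_3$ fill exactly $\deg(z)-1$ blue hubs, so $z$ is also covered exactly once. ∎

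**Theorem 1.** *Under the $L_1$ norm, it is NP-hard to distinguish $\beta=0$ from $\beta=1$, even for instances in which*

- *$z_{\rm IP}=0$ and $z_{\rm LP}=1$;*
- *$A$ is obtained from a totally unimodular matrix by doubling one column; and*
- *the entries of $b$, $c$, and $x^\circ$ are integers of absolute value at most two.*

*Proof.* The nonnegative integer variables are $x_e$ for $e\in E$, together with $a$ and $w$. We require that, for some node potentials $y$,

$$x_{(u,v)}=y_v-y_u\quad\text{for all }(u,v)\in E,\qquad y_{s_r}-y_{s_0}+a=2w-1. \tag{2}$$

To eliminate $y$, add a node $s'$, an arc $(s_r,s')$ with potential difference $a$, and an arc $(s_0,s')$ with potential difference $2w-1$. Then (2) says that the signed sum of the differences around each fundamental cycle is zero. A fundamental cycle matrix is totally unimodular and has full row rank [15]. Substituting $2w-1$ doubles one column and gives a right-hand side in $\{0,\pm1\}^m$. The nonbasic sets are the spanning trees of the enlarged graph.

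By Lemma 3 and flow integrality, we can compute a nonnegative integral flow $f$. Its entries are at most two. Define

$$c^\top x:=a+\sum_{e\in E}f_ex_e,$$

and let $x^\circ$ have $a=w=1$ and all $x_e=0$. Under (2), the sum $\sum_e f_ex_e$ equals $\sum_v \operatorname{demand}(v)\,y_v$. It is therefore unchanged if $f$ is replaced by any other flow.

First, we show that $z_{\rm IP}=0$. Every feasible solution of $\mathcal{IP}$ has a nonnegative integer cost, and $x^\circ$ has cost one. A solution of cost zero has $a=0$, and it has $x_e=0$ along the path from Lemma 3(1). Then $y_{s_r}=y_{s_0}$ and $2w=1$, which is impossible.

Next, we show that $z_{\rm LP}=1$. Changing $c_a$ to zero makes $x^\circ$ optimal for $\mathcal{LP}$. Conversely, the point with $w=1/2$ and all other variables zero lies in $P$. Thus every $d\in\mathit{IFR}(\mathcal{LP},x^\circ)$ has $d_a+d_w/2\le0$, which implies $\|d-c\|_1\ge1$.

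By Remark 1, a basis in which $w$ is nonbasic cannot improve on $z_{\rm LP}$. Consider a basis $B$ containing $w$. Its nonbasic variables are $a$ and the arcs of a spanning tree $T$ of $(V,E)$, and it is feasible. Let $\phi$ be the flow on $T$, and let $T'$ be the $s_0$–$s_r$ path in $T$. In nonbasic variables, $F^B$ consists of the nonnegative integer vectors for which

$$a+\sum_{e\in T'}x_e\ \text{ is odd}. \tag{3}$$

The reduced costs of $c$ are $\bar c_a=1$ and $\bar c_e=\phi_e$.

*Case 1.* Suppose a perfect matching exists. Choose $T$ by Lemma 3(2). Then $\phi\ge\mathbf 0$ and $\phi_e\ge1$ on $T'$. By (3), every point of $F^B$ has cost at least one. Hence $\beta=0$.

*Case 2.* Suppose no perfect matching exists. Assume that $d\in\mathit{IFR}(\mathcal G^B,x^\circ)$ and $\|d-c\|_1<1$. Every potential difference in $(V,E)$ is a $\{0,\pm1\}$ combination of the variables of $T$. Therefore

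$$\bar d_a=d_a+\tfrac12d_w,\qquad |\bar d_e-\phi_e|\le \sum_{e'\in E}|d_{e'}-c_{e'}|+\tfrac12|d_w|<1\quad(e\in T).$$

Increasing a nonbasic variable by two preserves (3), so $\bar d_e\ge0$. Since $\phi$ is integral, it follows that $\phi\ge\mathbf 0$. By Lemma 3(2), some $e\in T'$ has $\phi_e=0$. Replacing $a=1$ by $x_e=1$ preserves (3), so $\bar d_a\le\bar d_e$. Thus

$$1-|d_a-1|-\tfrac12|d_w|\le\bar d_a\le\bar d_e\le\sum_{e'\in E}|d_{e'}-c_{e'}|+\tfrac12|d_w|.$$

This gives $\|d-c\|_1\ge1$, a contradiction. Hence $\beta=1$. ∎

Whether $\beta=0$ does not depend on the norm, so we obtain the following.

**Corollary 1.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\beta$ within any finite factor under any $L_p$ norm, even when all subdeterminants of $A$ lie in $\{0,\pm1,\pm2\}$.*

### 3.2 Enumerating the Feasible Bases is Optimal Under SETH

Feasible bases can be listed in polynomial time per basis [3]. If they all have $\Delta_B=2$, the formulation of [13] therefore computes $\beta$ under the $L_1$ or $L_\infty$ norm in time $|\mathcal B|$ times a polynomial in the input size.

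We use the following consequence of SETH: there is no $\varepsilon>0$ for which satisfiability of CNF formulas on $k$ variables can be decided in time $2^{(1-\varepsilon)k}$ times a polynomial in the formula length.

**Theorem 2.** *Assume SETH, and fix $\varepsilon\in(0,1)$, an integer $\kappa\ge0$, and an $L_p$ norm. No algorithm approximates $\beta$ within a factor $n^\kappa$ in time $|\mathcal B|^{1-\varepsilon}$ times a polynomial in the input size. This holds even if the data are written in unary, $P$ is bounded, $z_{\rm IP}=0$, and $\Delta_B=2$ for every $B\in\mathcal B$.*

*Proof.* Let $\Phi$ be a CNF formula with $\mu$ clauses on $k\ge3$ variables. We may assume that variable $k$ does not occur. After removing tautologies and propagating unit clauses, we may also assume that each clause $C$ has $|C|\ge2$ literals on distinct variables. Let $\eta_{iC}$ be $1$, $-1$, or $0$ according to whether variable $i$ occurs in $C$ positively, negatively, or not at all.

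For a positive integer $L$, consider the following equations in the nonnegative variables $u_i,u_i',v_i,z_C,t,a,s,w$:

$$
\begin{aligned}
u_i+u_i'-t&=0 &&(i\in[k]),\\
t+a+s+\textstyle\sum_Cz_C&=3,\\
a+\textstyle\sum_iu_i-2w&=-1,\\
v_i-L\big(u_i-u_i'+\textstyle\sum_C\eta_{iC}z_C\big)&=4L &&(i\in[k]).
\end{aligned}
$$

Let $x^\circ$ have $a=w=1$, $s=2$, all $v_i=4L$, and all other variables zero. Define

$$c^\top x:=2a+kt+\sum_C(|C|-2)z_C.$$

In a feasible integer solution, $a+\sum_iu_i$ is odd, so $a\ge1$ or $t\ge1$. Hence $c^\top x\ge2=c^\top x^\circ$, and $z_{\rm IP}=0$.

The polyhedron $P$ is bounded, and on it $w\ge1/2$ and $v_i\ge L$. These variables therefore belong to every feasible basis. The column of $w$ has the single nonzero entry $-2$, and the column of $v_i$ has the single nonzero entry $1$.

Restricted to the first $k+1$ rows, the remaining columns are unit vectors, except that the column of $t$ has entries $\pm1$. A basis for these rows consists either of one unit vector per row, or of $t$ and one unit vector for each row but one. Its determinant is $\pm1$. Thus

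$$\Delta_B=2\ \text{ for all }B\in\mathcal B,\qquad |\mathcal B|\le(k+2)(\mu+2)2^k. \tag{4}$$

*Case 1.* Suppose $\Phi$ has a satisfying assignment $\sigma\in\{\pm1\}^k$, where $1$ means true. By choosing $\sigma_k$, we may assume that an even number of entries are negative. Let $n_C\ge1$ count the true literals of $C$. Put $u_i^\sigma:=u_i$ if $\sigma_i=1$, and $u_i^\sigma:=u_i'$ otherwise.

Obtain $d$ from $c$ by giving $v_i$ the cost $\sigma_i/L$. On the solutions of $Ax=b$,

$$d^\top x=\text{constant}+2\Big(a+\sum_iu_i^\sigma\Big)+2\sum_C(n_C-1)z_C.$$

Take the feasible basis $B$ whose nonbasic variables are $t$, $a$, the $z_C$, and the $u_i^\sigma$. On $F^B$ we have $u_i'\equiv u_i+t\pmod 2$. By the choice of $\sigma_k$, the nonnegative integer $a+\sum_iu_i^\sigma$ is therefore odd. Thus $x^\circ$ minimizes $d^\top x$ over $F^B$, and $\beta\le k/L$.

*Case 2.* Suppose $\Phi$ is unsatisfiable. Let $B$ be any basis and let $d\in\mathit{IFR}(\mathcal G^B,x^\circ)$. Put $\delta:=\|d-c\|_\infty$ and $g_i:=Ld_{v_i}$.

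For a clause $C$, change $x^\circ$ by setting $z_C=s=1$ and adding $L\eta_{iC}$ to each $v_i$. The result is feasible for $\mathcal{IP}$, so its cost is at least that of $x^\circ$. This gives

$$-\sum_i\eta_{iC}g_i\le|C|-2+2\delta. \tag{5}$$

The equations $u_i+u_i'=u_j+u_j'$ show that $u_i$ and $u_i'$ are both nonbasic for at most one index. For any other index $i$, choose $\gamma\in\{\pm1\}$ so that $(u_i,u_i')=(\gamma,-\gamma)$ has its negative entry in a basic variable. Make this change to $x^\circ$, set $a=0$, $s=3$, and $w=(1+\gamma)/2$, and add $2\gamma L$ to $v_i$. The result lies in $F^B$, and the change in cost is at most $-2+5\delta+2|g_i|$. Hence

$$|g_i|\ge1-\tfrac52\delta\quad\text{for all but at most one }i. \tag{6}$$

Let $\sigma_i$ be the sign of $g_i$, chosen arbitrarily if $g_i=0$. Some clause $C$ is false under $\sigma$. For this clause, the left side of (5) is the sum of $|g_i|$ over its variables. By (5) and (6),

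$$(|C|-1)\big(1-\tfrac52\delta\big)\le|C|-2+2\delta.$$

Thus $\delta\ge1/(3k)$, and so $\beta\ge1/(3k)$ under every $L_p$ norm.

The number $n$ does not depend on $L$, so we may take $L:=4k^2n^\kappa$. All data are polynomially bounded, and an approximation within $n^\kappa$ distinguishes the two cases. By (4), an algorithm with the stated running time would contradict SETH. ∎

## 4 Computing the Corner Bound is $\Sigma_2^p$-Hard

The instances in §3 have degenerate vertices and easy GCRs. We now allow large determinants and construct nondegenerate instances. In these instances, either some basis closes almost the whole gap, or no basis improves on the inverse LP for any target.

### 4.1 Constructing the IP

Given a 3-CNF formula $\varphi(\sigma,\xi)$, it is $\Sigma_2^p$-complete to decide whether $\varphi(\sigma,\cdot)$ is unsatisfiable for some $\sigma\in\{\pm1\}^k$ [16, 17]. We may assume $k\ge3$.

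Introduce a nonnegative integer variable for each literal of $\xi$, and require complementary literals to sum to one. Give the literals of $\sigma_i$ the values $(1\pm\sigma_i)/2$. Require the literals of each clause to sum to one plus a nonnegative surplus variable. After doubling the equations, we obtain integer data $H,J,h,\omega$ such that $\varphi(\sigma,\cdot)$ is satisfiable exactly when

$$Hv+J\sigma=h,\qquad \mathbf 1^\top v\le\omega,\qquad v\in\mathbb Z_+^r \tag{7}$$

has a solution. Here $\omega$ is the number of variables in $\xi$ plus twice the number of clauses. We call such a $\sigma$ *solvable*.

Let $H$ have $r'$ rows. Choose an integer $M$ larger than $\|Hv+J\sigma-h\|_\infty$ for all sign vectors $\sigma$ and all $v\ge\mathbf 0$ with $\mathbf 1^\top v\le\omega$. We work with

$$y=(t,u,v,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^r\times\mathbb R^{r'}=\mathbb R^D$$

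and the affine functions

$$
\begin{aligned}
\theta&:=2t+\mathbf 1^\top u,\\
q&:=Hv+Ju-h+Mz,\\
\psi&:=(\omega+1)(\theta+k-2+\mathbf 1^\top q)+\mathbf 1^\top v-\omega.
\end{aligned}
$$

The map $y\mapsto(\theta,u,v,q)$ is invertible over the reals.

Let $y^\circ:=(0,\mathbf 0,\mathbf 1,R\mathbf 1)$, with $R$ chosen below. We use three kinds of *test points*.

- **(T1)** Change one coordinate of $v$ or $z$ in $y^\circ$ by $\pm1$.
- **(T2)** For $i\in[k]$ and $s\in\{\pm1\}$, take $\theta=1$ and $u=-se_i$, with $v,z$ as in $y^\circ$. Here $e_i$ is the $i$th unit vector.
- **(T3)** For each solvable $\sigma$, take $\theta=2-k$, $u=\sigma$, $z=\mathbf 0$, and a solution $v$ of (7).

All test points are integral because $\theta\equiv\mathbf 1^\top u\pmod2$. At the points (T3), we have $q=\mathbf 0$ and $\psi\le0$.

Choose the integer $R$ so that $q>\mathbf 0$ at $y^\circ$ and at the points (T1) and (T2). Next choose an integer $\Gamma$ larger than $\mathbf 1^\top v+\mathbf 1^\top q$ at $y^\circ$ and at all test points. Let $S$ be the simplex of vectors $(\theta,v,q)$ satisfying

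$$\theta\ge2-k,\qquad v\ge\mathbf 0,\qquad q\ge\mathbf 0,\qquad \mathbf 1^\top v+\mathbf 1^\top q\le\Gamma(3-2\theta). \tag{8}$$

Finally, choose an integer $\Lambda>2\max_S|\psi|$. Let $Q\subseteq\mathbb R^D$ be defined by (8) and

$$\ell_{i,s}:=\Lambda(2-\theta-ksu_i)-\psi\ge0\qquad(i\in[k],\ s\in\{\pm1\}). \tag{9}$$

These constants can be chosen polynomially bounded from the sizes of the data, without solving (7).

**Lemma 4.** *The polyhedron $Q$ has the following properties.*

1. *It is bounded, and at most $D$ of its inequalities are tight at any of its points.*
2. *All its inequalities are strict at $y^\circ$, and it contains the points (T1) and (T3). The point (T2) indexed by $(i,s)$ satisfies every inequality except $\ell_{i,-s}\ge0$.*
3. *Every integer point of $Q$ has $\theta\le0$.*

*Proof.* The inequalities (8) bound $(\theta,v,q)$, and then (9) bounds $u$. On $S$ we have $\theta\le3/2$, so

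$$\ell_{i,1}+\ell_{i,-1}=2\Lambda(2-\theta)-2\psi\ge\Lambda-2\psi>0. \tag{10}$$

Thus at most $k$ inequalities of (9) are tight. At most $1+r+r'$ inequalities of the simplex (8) are tight. This proves the first property.

By the choices of $R$ and $\Gamma$, every test point satisfies (8), and $y^\circ$ does so strictly. At $y^\circ$ and at (T1), every function in (9) equals $2\Lambda-\psi>0$. At (T2), every such function other than $\ell_{i,-s}$ is at least $\Lambda-\psi>0$. At (T3), each is at least $-\psi\ge0$. This proves the second property.

An integer point of $Q$ with $\theta>0$ must have $\theta=1$. Then (9) gives $k|u_i|\le1-\psi/\Lambda<3/2$, so $u=\mathbf 0$. But then $\theta=2t$ is even, a contradiction. ∎

We now pass to standard form. Choose a polynomially bounded integer $U$ larger than $\|y\|_\infty$ on $Q$ and at all test points. For a positive integer $L$, let $x(y)\in\mathbb R^n$ list

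- the $D$ coordinates of $y+U\mathbf 1$;
- the slacks of (8) and (9); and
- the $k$ quantities $L(u_i+U)$.

Let $Ax=b$ express the last $n-D$ coordinates in terms of the first $D$. This system has integer data and full row rank. Moreover, $P=x(Q)$, and $x(y)$ is integral exactly when $y$ is. The first and third groups of coordinates are positive on $Q$ and at all test points. By Lemma 4(1), every feasible basis is nondegenerate.

Put $x^\circ:=x(y^\circ)$. Each objective $d$ determines a linear form $g_d$ by

$$d^\top x(y)=\text{constant}-g_d(y).$$

Let $c$ be the vector supported on the first $D$ coordinates with $g_c=\theta$. By Lemma 4(3), $z_{\rm IP}=0$. Since $x^\circ>\mathbf 0$, we also have

$$\mathit{IFR}(\mathcal{LP},x^\circ)=\{d\mid g_d=0\}. \tag{11}$$

### 4.2 Inverse-Feasible Regions of the Construction

**Lemma 5.** *If every $\sigma$ is solvable, then $\mathit{IFR}(\mathcal G^B,x^\circ)=\mathit{IFR}(\mathcal{LP},x^\circ)$ for every basis $B$.*

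*Proof.* An objective with $g_d=0$ is constant on $F^B$. By (11), it remains to show that $g_d=0$ for every $d\in\mathit{IFR}(\mathcal G^B,x^\circ)$.

The points (T1) show that $g_d$ does not depend on $v$ or $z$. We can therefore write $g_d=g_0\theta+\sum_ig_iu_i$, and $g_d(y^\circ)=0$. The points (T3) are available for all sign vectors, so

$$\sum_{i=1}^k|g_i|\le(k-2)g_0.$$

In particular, $g_0\ge0$.

The function $\ell_{i,1}+\ell_{i,-1}$ is the same for every $i$. Hence both of these slacks are nonbasic for at most one index. For each other index, some $\ell_{i,-s}$ is basic, and the corresponding point (T2) gives an element of $F^B$. Thus $g_0-sg_i\le0$, so $|g_i|\ge g_0$. It follows that

$$(k-1)g_0\le\sum_{i=1}^k|g_i|\le(k-2)g_0.$$

Therefore $g_0=0$ and $g_d=0$. ∎

**Lemma 6.** *If some $\sigma$ is not solvable, then $\beta\le k/L$.*

*Proof.* Take as nonbasic variables the slacks $\theta+k-2$, $v$, $q$, and $\ell_{i,\sigma_i}$ for $i\in[k]$. These $D$ functions determine $y$, so they define a basis $B$. Its basic solution lies over a vertex of $S$ and is feasible by (10).

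We claim that $\theta+\sigma^\top u\le0$ whenever $x(y)\in F^B$. At such a point, $\psi\ge-\omega>-\Lambda$. The integers

$$\nu_i:=2-\theta-k\sigma_iu_i$$

satisfy $\Lambda\nu_i\ge\psi$, so they are nonnegative. Also, $\theta+\sigma^\top u=2t+(\mathbf 1+\sigma)^\top u$ is even. If it were positive, then

$$0\le\sum_i\nu_i=k(2-\theta-\sigma^\top u)\le0.$$

Thus every $\nu_i$ would be zero, and $\psi\le0$. The definition of $\psi$ would force $\theta=2-k$, $q=\mathbf 0$, and $\mathbf 1^\top v\le\omega$. Then $\nu_i=0$ gives $u=\sigma$, and the choice of $M$ gives $z=\mathbf 0$. Hence $v$ would solve (7), a contradiction. This proves the claim.

Obtain $d$ from $c$ by giving the coordinate $L(u_i+U)$ the cost $-\sigma_i/L$ for each $i$. Then $g_d=\theta+\sigma^\top u$, which vanishes at $y^\circ$. By the claim, $d\in\mathit{IFR}(\mathcal G^B,x^\circ)$. Finally, $\|d-c\|_p\le k/L$. ∎

**Theorem 3.** *Consider instances in which $P$ is bounded, every feasible basis is nondegenerate, $x^\circ>\mathbf 0$, and $z_{\rm IP}=0<z_{\rm LP}$.*

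1. *Under any $L_p$ norm, it is $\Sigma_2^p$-hard to distinguish $\beta<2^{-n}z_{\rm LP}$ from $\beta=z_{\rm LP}$.*
2. *Under the $L_1$ or $L_\infty$ norm, deciding whether $\beta$ is at most a given rational number is $\Sigma_2^p$-complete.*
3. *Deciding whether the first inclusion in (1) is strict is $\Sigma_2^p$-complete.*

*The last two statements also hold for data written in unary.*

*Proof.* Let $\rho$ be the change in $x(y)$ when $t$ increases by one. This vector does not depend on $L$. We have $c^\top\rho=-2$, while $d^\top\rho=0$ whenever $g_d=0$. By (11), $z_{\rm LP}\ge2/\|\rho\|_1$ under every $L_p$ norm.

With $L:=2^nk\|\rho\|_1$, Lemmas 5 and 6 prove the first statement. With $L:=k\|\rho\|_1$, all data are polynomially bounded. The same lemmas then prove hardness in the other two statements, using the threshold $1/\|\rho\|_1$ in the second.

For membership, the vertices and extreme rays of $\operatorname{conv}F^B$ have polynomial encoding length [15, §17.1]. Hence $\mathit{IFR}(\mathcal G^B,x^\circ)$ is defined by inequalities that each have polynomial encoding length. It therefore has generators of polynomial encoding length. Under the $L_1$ or $L_\infty$ norm, it also has a point nearest to $c$ of polynomial encoding length [15, Chapter 10].

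Guess a feasible basis $B$ and such a vector $d$. The condition $d\in\mathit{IFR}(\mathcal G^B,x^\circ)$ is in coNP. The distance condition, or the condition $d\notin\mathit{IFR}(\mathcal{LP},x^\circ)$, can be checked in polynomial time. ∎

The third statement settles the complexity of the strict-improvement criterion in [13, Corollary 2]. The first has the following consequence.

**Corollary 2.** *Use the $L_1$ or $L_\infty$ norm. With an oracle for integer programming, $z_{\rm IP}$ can be computed in polynomial time [1]. With the same oracle, $\beta$ cannot be approximated within a factor $2^n$ in polynomial time unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.*

**Remark 2.** The lower bounds on $\beta$ in the proofs of Theorems 1–3 apply to every basis, feasible or not. The hardness results therefore persist if the corner bound is strengthened by also minimizing over infeasible bases.

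## 5 Two Bases Suffice Under Gomory's Condition

A feasible basis $B$ satisfies *Gomory's condition* [9] if the Euclidean distance from $b$ to the boundary of the cone generated by $A_B$ is at least $\Delta_B\max_{j\in N}\|A_j\|_2$. Theorem 3 of [13] uses this condition to prove equality in the second inclusion of (1). Its proof applies the condition to an optimal basis for an arbitrary objective, so we state the hypothesis for all feasible bases.

**Theorem 4.** *Suppose every feasible basis satisfies Gomory's condition. For each $x^\circ\in P\cap\mathbb Z^n$, there are $B_1,B_2\in\mathcal B$ such that*

$$\mathit{IFR}(\mathcal{IP},x^\circ)=\mathit{IFR}(\mathcal G^{B_1},x^\circ)\cup\mathit{IFR}(\mathcal G^{B_2},x^\circ).$$

*If $x^\circ$ is a vertex of the integer hull with at least $m+2$ positive entries, then one basis suffices. It is the unique maximizer of $W(B):=\Delta_B\prod_{i\in B}x_i^\circ$.*

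*Proof.* If some basis has no nonzero nonbasic column, then it is the only basis and its GCR equals $\mathcal{IP}$. We exclude this case.

For $B\in\mathcal B$, write $\bar b:=A_B^{-1}b$ and $(\bar a_{ij}):=A_B^{-1}A_N$, and let $\rho_i$ be row $i$ of $A_B^{-1}$. The distance in Gomory's condition is $\min_i\bar b_i/\|\rho_i\|_2$. By the Cauchy–Schwarz inequality,

$$\bar b_i>0\quad\text{and}\quad\bar b_i\ge\Delta_B|\bar a_{ij}|\qquad(i\in B,\ j\in N). \tag{12}$$

Call a feasible basis $B$ *close* to $x\in F^B$ if $\prod_{j\in N}(1+x_j)\le\Delta_B$. In that case $\|x_N\|_1<\Delta_B$, and (12) gives

$$x_i\ge\frac{\bar b_i}{\Delta_B}\big(\Delta_B-\|x_N\|_1\big)>0\qquad(i\in B). \tag{13}$$

First, suppose $x^\circ$ is a vertex of the integer hull. Then $\mathit{IFR}(\mathcal{IP},x^\circ)$ is full-dimensional, and $x^\circ$ is the unique optimum for each $d$ in its interior. The LP with such an objective has a finite optimum because $P$ and its integer hull have the same recession cone. Let $B$ be a feasible basis with nonnegative reduced costs.

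The objective $d$ attains its minimum over $F^B$ at a vertex of $\operatorname{conv}F^B$. By Lemma 2 and (13), that vertex is feasible for $\mathcal{IP}$, so it equals $x^\circ$. Thus $B$ is close to $x^\circ$, and $d\in\mathit{IFR}(\mathcal G^B,x^\circ)$. Taking closures, the regions of the bases close to $x^\circ$ cover $\mathit{IFR}(\mathcal{IP},x^\circ)$.

We count these bases. By (13), each is contained in the support $I$ of $x^\circ$.

*Case 1.* Suppose $|I|\le m+1$. The face of $P$ on which all coordinates outside $I$ vanish has dimension at most one, so it has at most two vertices. By (12), each vertex has a unique basis. Hence at most two bases are close to $x^\circ$.

*Case 2.* Suppose $|I|\ge m+2$, and let $B$ be close to $x^\circ$. Then $x_N^\circ$ has at least two positive entries. Let $\alpha\ge1$ be one of them, and let $\alpha'\ge1$ be the sum of the others. We have

$$\Delta_B\ge(1+\alpha)(1+\alpha')\ge2(\alpha+\alpha')=2\|x_N^\circ\|_1.$$

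Define $Y_{ij}:=\bar a_{ij}x_j^\circ/x_i^\circ$ for $i\in B$ and $j\in N$. By (12) and (13),

$$|Y_{ij}|\le\frac{x_j^\circ}{\Delta_B-\|x_N^\circ\|_1}\le\frac{x_j^\circ}{\|x_N^\circ\|_1}.$$

Every row of $Y$ thus has Euclidean norm at most $\|x_N^\circ\|_2/\|x_N^\circ\|_1<1$. For any other basis $B'$, Hadamard's inequality gives

$$\frac{W(B')}{W(B)}=\big|\det Y_{B\setminus B',\,B'\setminus B}\big|<1.$$

So $B$ is the unique maximizer of $W$, and only one basis is close to $x^\circ$.

Finally, let $x^\circ$ be arbitrary. Choose a vertex $\hat x$ of the smallest face of the integer hull containing $x^\circ$, and take $B_1,B_2$ for $\hat x$. If $d\in\mathit{IFR}(\mathcal{IP},x^\circ)$, then $\hat x$ is also optimal for $d$. It is therefore optimal over $F^{B_1}$ or $F^{B_2}$. Since $d^\top x^\circ=d^\top\hat x$, the same holds for $x^\circ$. The reverse inclusion follows from (1). ∎

**Example 1.** Consider $2x_1+3x_2=7$. Both bases satisfy Gomory's condition because $7\ge2\cdot3$. The only feasible integer solution is $x^\circ=(2,1)$, so $\mathit{IFR}(\mathcal{IP},x^\circ)=\mathbb R^2$. The two GCRs have the inverse-feasible regions $3d_1\le2d_2$ and $3d_1\ge2d_2$. Thus two bases are necessary.

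Now take $k\ge2$ independent copies of this equation. Gomory's condition fails, but the $2^k$ regions still cover $\mathbb R^{2k}$, so the corner bound is exact for every target. The regions are full-dimensional with disjoint interiors, so all $2^k$ bases are needed. Hence the hypothesis of Theorem 4 cannot be replaced by exactness alone.

## 6 Conclusion

When every feasible basis satisfies Gomory's condition, two bases describe the inverse-feasible region of a given solution. Without that condition, choosing the basis is hard even when each inverse GCR is easy. At determinant two, the corner bound is NP-hard to approximate, and under SETH the enumeration of Lyu et al. [13] has the optimal exponent. For unrestricted determinants, its threshold problem under the $L_1$ and $L_\infty$ norms is $\Sigma_2^p$-complete. The corner bound is then harder to compute than the inverse IP it approximates, unless the polynomial hierarchy collapses. Smaller formulations for individual inverse GCRs cannot remove these obstacles.
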